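# Polynomial-Time Inference on Typical Evidence in Sparsely Observed Relational Models with Unknown Objects

Claude

*Autonomous unpublished manuscript*

## Abstract

BLOG describes worlds whose objects are unknown and related to one another, but its general-purpose inference algorithms come with no polynomial time bound. We give an algorithm with such a bound for a class of relational models. The models are acyclic and quantifier-free, have probability tables of polynomial size, and reach hidden objects through uniformly chosen unary references. Suppose n observations are drawn from such a model, and every hidden population is polynomially bounded and at least a suitable constant times n. Then the posterior over possible worlds can be sampled in polynomial time, with inverse-polynomial expected error in total variation. No assumption is made about the noise or about how far the observations identify the objects. The same task is NP-hard on worst-case evidence. With populations of size n, it is at least as hard as inverting Goldreich's candidate one-way function.

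## 1 Introduction

A system that reads citations must decide which of them refer to the same paper. That decision depends on which papers share an author, which in turn depends on the citations. The BLOG language of Milch et al. [2005] makes such problems easy to state. Its authors proved that inference converges for a large class of models, and proposed Markov chain methods and object-level algorithms as the route to efficiency.

Efficiency cannot hold for all evidence, since even the urn model is NP-hard when its tables are arbitrary (Sec. 5.5). But an agent that trusts its model only needs to handle the evidence that the model tends to produce. We therefore ask whether some structural condition makes inference tractable on typical evidence, *whatever probabilities appear in the tables*.

We show that it suffices for the hidden populations to exceed the number of observations by a constant factor. A constant fraction of the observations may then still share objects with others. If we knew the sharing pattern, the problem would fall into small independent parts. But the pattern is hidden, any two observations may be related, and a group of observations may reveal its connection only when examined as a whole.

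The central step is to show that two independent posterior samples differ only through small components, which can be exchanged one at a time. We prove this by comparing the given problem with one that has six times as many observations. The comparison never inspects the tables. The rest of the work is to find the components in polynomial time.

Sec. 2 gives examples. Sec. 3 defines the models and states the main theorem. Sec. 4 analyzes the posterior, and Sec. 5 presents the algorithm and the hardness results. Earlier work, including the sources of our techniques, is discussed in Sec. 6.

## 2 Examples

**Example 1.** Balls are drawn with replacement from an urn of unknown size, and their colors are observed with error. This is the first example of Milch et al., except that we allow polynomially many colors, any prior on them, and any error table.

**Example 2.** Each citation refers to an unknown paper with two unknown authors (Fig. 1). Names, titles and citation strings come from explicit dictionaries. A paper's title depends on an attribute of its *pair* of authors. Shared papers and shared authors connect citations into branching networks, so a world does not merely group the citations by source.

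```
#Researcher ~ NumResearchersPrior();
#Paper      ~ NumPapersPrior();
Name(r)     ~ TabularCPD[...]();
Field(r)    ~ TabularCPD[...]();
Topic(r, s) ~ TabularCPD[...](Field(r), Field(s));
First(p)    ~ Uniform({Researcher r});
Second(p)   ~ Uniform({Researcher r});
Title(p)    ~ TabularCPD[...](Topic(First(p), Second(p)));
Cited(c)    ~ Uniform({Paper p});
Obs(c)      ~ TabularCPD[...](Title(Cited(c)),
                Name(First(Cited(c))), Name(Second(Cited(c))));
```
*Figure 1: A model for Ex. 2, without declarations.*

**Example 3.** Each of N objects has a uniformly random bit and a uniformly random serial number in {1, …, n³}. An observation picks d objects independently and uniformly. It reports their serial numbers and a fixed Boolean predicate of their bits.

## 3 Models and Explanations

### 3.1 Reference models

**Definition 1.** A *reference model* has n guaranteed objects 1, …, n, called *observations*, and finitely many *hidden types*, whose objects are not named by constants. Its random variables are of three kinds.

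- The *global variable* g specifies the size of each hidden type and any other shared parameters. Its prior is given by a table.
- A *reference* is a unary function from the observations, or from a hidden type, to a hidden type. Each of its values is chosen uniformly from that entire type.
- An *attribute* has a finite range of guaranteed values. Its argument is either one observation or a nonempty tuple of hidden objects. Its CPD is a table indexed by g and a fixed list of expressions. Each expression is an attribute applied to reference terms, or an equality between reference terms. A *reference term* is obtained by applying zero or more references to an argument.

The dependencies among function symbols must be acyclic. The evidence is y = (y₁, …, yₙ), where yᵢ is the value of a designated attribute Obs(i) with range 𝒴.

Quantifier-free `if` clauses can be merged into the tables. The *skeleton* of a model is what remains when n, the ranges and the table entries are removed. Unfolding the dependency statements from Obs(i) produces a finite set of terms that depends only on the skeleton. Let d ≥ 1 bound the number of these terms, subterms included, that denote hidden objects. We can take d = 1 in Ex. 1 and d = 3 in Ex. 2.

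**Theorem 1.** *Fix a skeleton and a constant c. Consider reference models with this skeleton whose tables are rational and occupy at most n^c bits, and whose hidden types always have sizes between 48d²n and n^c. There is a randomized algorithm that takes such a model and evidence y, runs in time n^{O(1)}, and outputs a possible world whose distribution 𝒜(· | y) satisfies*

$$\sum_y P(y)\,d_{TV}\big(\mathcal A(\cdot\mid y),\,P(\cdot\mid y)\big)\le n^{-c}.$$

The algorithm may report failure, which counts toward the error. Repeated samples give additive estimates for any fixed first-order query, and for the posterior distribution of the population sizes.

In the proof, "polynomial" means n^{O(1)} with an exponent depending only on the skeleton and c. We may assume that n is large. Coins with rational biases are simulated with negligible error.

If two joint distributions are at distance η, their posteriors are at expected distance at most 2η. So a prior that violates the size bounds with probability η, such as a Poisson prior, can be truncated at a cost of O(η). Likewise, the evidence depends on only O(n) variables in each world, and a world has polynomially many variables in all. We may therefore delete table entries below a small inverse polynomial and renormalize. *From now on, every nonzero CPD probability is at least n^{−O(1)}.*

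Until Sec. 5.4 we fix g. We write N for the smallest population size, and "object" will mean "hidden object."

### 3.2 Explanations

The *trace* of observation i in a world is the instantiation of the variables met when Obs(i) is unfolded. It is self-supporting in the sense of Milch et al. It has O(1) variables, at most d of which are references. Each object it mentions is reached from i along these references. An observation has polynomially many possible traces.

**Definition 2.** An *explanation* ξ of a set S of observations assigns to each i ∈ S a trace with Obs(i) = yᵢ, so that the traces have positive joint probability. This probability is the *weight* w(ξ). We write obj(ξ) for the objects that ξ mentions, and ξ_P for its restriction to P ⊆ S. Join two observations if their traces share an object. The restrictions of ξ to the connected components of this graph are its *clusters*.

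The weight is a product with one CPD factor per instantiated variable. It is invariant under type-preserving permutations of the objects. Explanations that share no observation or object share no variable, so their weights multiply. If compatible explanations of disjoint sets share O(1) objects, they share O(1) variables, and hence

$$w(\xi\cup\xi')\le n^{O(1)}\,w(\xi)\,w(\xi').\tag{1}$$

### 3.3 Tame explanations

We use a constant b and an integer L = O(log n), both chosen in Sec. 5.3. A *hierarchy* on S is a binary tree of subsets, called *parts*. Its root is S, its leaves are singletons, and each internal part is the disjoint union of its two children.

**Definition 3.** An explanation ξ of S is *tame* if each cluster has at most L observations, and S has a hierarchy in which every part P satisfies |obj(ξ_P) ∩ obj(ξ_{S∖P})| ≤ b. The empty explanation is tame.

Tameness is preserved by restriction and by unions of explanations that share no object. It can be tested in polynomial time, by dynamic programming over the subsets of each cluster.

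**Lemma 1.** *For each constant k ≥ 1 there is a constant b with the following property. If all populations have size at least 24d²n, the traces of j ≤ n observations are tame except with probability O(n^{1−k} + n2^{−L}).*

*Proof.* Generate the traces in order. Each observation draws at most d reference values that have not been drawn before. If a draw returns an object already mentioned, add a *collision edge* from the current observation to the one that first mentioned the object. Loops and parallel edges are allowed. A new trace can enter an existing cluster only through a collision. So, by induction, the components of the collision graph are the clusters.

A collision edge specifies two draws, in at most d² ways once its endpoints are given. Conditional on the past, the later draw repeats the earlier one with probability at most 1/(24d²n). Choose a spanning tree and then k further edges. The expected number of u-element sets spanned by a connected collision subgraph with u − 1 + k edges is at most

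$$\binom nu u^{u-2+2k}(24n)^{-(u-1+k)}\le u^{2k-2}(e/24)^u(24n)^{1-k}.$$

The sum over u is O(n^{1−k}). The same bound with k = 0 and u = L + 1 shows that a cluster has more than L observations with probability O(n2^{−L}).

Suppose neither event occurs. For one cluster, form the directed graph whose vertices are its observations and objects and whose edges are its instantiated references. Every draw either introduces an object or is a collision. Hence deleting fewer than k edges leaves a spanning tree, ignoring directions.

Root this tree. Build a hierarchy by merging the subtrees below each vertex v one at a time, and then adding v, recording only the observations. An object shared across such a part is the end of two directed paths of length at most d, one starting inside the part and one outside. One of the paths meets v or uses a deleted edge. The object is therefore within d references of v or of the head of a deleted edge. If there are Δ reference symbols, at most b = k(Δ + 1)^d objects qualify. ∎

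Let Z(S) be the total weight of the tame explanations of S, with Z(∅) = 1. Since it depends only on the observed values z = y_S, we also write Z(z).

**Lemma 2.** *For disjoint S and T,*

$$2^{-|S|}Z(S)Z(T)\le Z(S\cup T)\le Z(T).$$

*Proof.* The upper bound holds because restriction preserves tameness. For the lower bound, fix a tame explanation of T, and draw a tame explanation of S in proportion to its weight. Applying a uniform random permutation to each type leaves its distribution unchanged. Reveal the images of its at most d|S| objects in turn. Each avoids the objects used by T with conditional probability at least 1 − dn/(N − dn) ≥ 1 − 1/(47d). So all of them do with probability at least 2^{−|S|}. In that event the union is tame and the weights multiply. ∎

A nonzero Z({i}) is at least n^{−O(1)}. Thus there is a polynomial Γ, independent of b and L, such that

$$Z(T)/\Gamma\le Z(T\cup\{i\})\le Z(T)\qquad\text{whenever } Z(\{i\})>0.\tag{2}$$

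## 4 Evidence and the Posterior

Let τ and ξ be two explanations of the same nonempty set. Join observations i and i′ if obj(τᵢ) ∪ obj(ξᵢ) meets obj(τ_{i′}) ∪ obj(ξ_{i′}). The connected components of this graph are the *components* of the pair. If there is only one, the pair is *linked*.

Exchanging τ and ξ on a component gives two new explanations. The exchange preserves the components, the product of the two weights, and the property that both explanations are tame.

### 4.1 Posterior samples differ locally

Lemma 1 says that one posterior sample has small clusters. This does not bound the components of two samples, which the evidence correlates in an uncontrolled way.

**Proposition 1.** *Draw j ≤ n observations from the model, and then draw explanations r and r′ independently from their posterior. The probability that (r, r′) has a component of more than L observations is at most 6n2^{−L}.*

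*Proof.* For a set C of objects and x ∈ 𝒴^m, let V_C(x) be the probability that m observations have values x and mention no object of C. For a tuple z of further observed values, define

$$H_m(z,C)=\sum_{x\in\mathcal Y^m}\frac{V_C(x)^2}{P(zx)}.$$

Let ν_j(u) be the expected number of components of size u when there are j observations. The triple (y, r, r′) has probability w(r)w(r′)/P(y). A set U is a component exactly when (r_U, r′_U) is linked and all other traces in r and r′ avoid its objects. Since the observations are exchangeable,

$$\nu_j(u)=\binom ju\sum_{z\in\mathcal Y^u}\ \sum_{(\tau,\xi)\text{ linked}}w(\tau)w(\xi)\,H_{j-u}(z,C).\tag{3}$$

Here τ and ξ explain z, and C = obj(τ) ∪ obj(ξ). Because P(zx) ≥ w(τ)V_C(x), a zero denominator has a zero numerator, and such terms are omitted. Identity (3) holds for any number of observations, including 6j.

Suppose m traces avoid C. A further trace can enter C only through one of its at most d new draws. Thus

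$$\sum_{x'\in\mathcal Y}V_C(xx')\ge(1-|C|/N)^d\,V_C(x).$$

Also Σ_{x′} P(zxx′) = P(zx). Applying Cauchy–Schwarz to the sum over x′ gives

$$H_{m+1}(z,C)\ge(1-|C|/N)^{2d}\,H_m(z,C).$$

For u ≤ j we have |C| ≤ 2du ≤ N/2. Iterating 5j times yields

$$H_{j-u}(z,C)\le e^{40d^2ju/N}H_{6j-u}(z,C)\le e^uH_{6j-u}(z,C).$$

Now compare (3) for j and for 6j. The binomial coefficients have ratio at most 6^{−u}, so

$$\nu_j(u)\le(e/6)^u\,\nu_{6j}(u)\le2^{-u}\nu_{6j}(u).$$

Finally, Σ_u ν_{6j}(u) ≤ 6j, since 6j observations form at most 6j components. ∎

### 4.2 The mass of local alternatives

Write [j] = {1, …, j}. Let μ_j(r) = w(r)/Z([j]) be the posterior on explanations of [j], conditioned on tameness. For a tame explanation ξ of S, put κ₀(ξ) = w(ξ)/Z(S). This is the probability of ξ when only the evidence on S is used. Define

$$W_j=\mathbb E_{r\sim\mu_j}\sum_{\substack{S\subseteq[j]\\1\le|S|\le L}}\ \sum_{\substack{\xi\text{ tame on }S\\(r_S,\xi)\text{ linked}}}\kappa_0(\xi),$$

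with W_j = 0 if Z([j]) = 0. The sum can have superpolynomially many terms, but its value is typically polynomial.

**Lemma 3.** *If b and L make the failure probability in Lemma 1 at most 1/2, then Σ_{y∈𝒴^j} Z(y)W_j(y) ≤ 8n2^L.*

*Proof.* The contribution of sets of size u is at most

$$s_u=\binom ju\sum_z\ \sum_{(\tau,\xi)\text{ tame, linked}}\frac{w(\tau)w(\xi)}{Z(z)}.$$

Give each triple (y, r, r′) with r and r′ tame the mass w(r)w(r′)/Z(y). The total mass is at most 1. Let Ṽ_C(x) be V_C(x) restricted to tame traces. Counting components as in (3),

$$j\ge\binom ju\sum_z\ \sum_{(\tau,\xi)\text{ tame, linked}}w(\tau)w(\xi)\sum_x\frac{\tilde V_C(x)^2}{Z(zx)}.$$

We have Σ_x Z(zx) ≤ Z(z). By Cauchy–Schwarz, the innermost sum is therefore at least (Σ_x Ṽ_C(x))²/Z(z).

Delete C from the populations and keep the tables unchanged. Lemma 1 applies to this smaller model, so its traces are tame with probability at least 1/2. Restoring C multiplies the weight of each collection of traces by at least (1 − |C|/N)^{dn} ≥ e^{−u/12}. Hence Σ_x Ṽ_C(x) ≥ e^{−u/12}/2, and s_u ≤ 4je^{u/6} ≤ 4n2^u. Sum over u ≤ L. ∎

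Call an explanation *connected* if it has one cluster. A connected explanation is linked with every explanation of the same set. Thus W_j also bounds the total κ₀-mass of the connected tame explanations of subsets of [j].

## 5 Inference

In Secs. 5.1 and 5.2 we fix j and evidence for which Z([j]) > 0 and W_j ≤ W, where W is a known polynomial.

### 5.1 Proposing clusters

We first need to propose connected explanations roughly in proportion to κ₀. Enumerating them could take time n^{Θ(log n)}. Instead, we assemble them from random pools of smaller pieces.

**Lemma 4.** *(a) Estimates Ẑ(S), for S ⊆ [j] with |S| ≤ L, can be computed on demand in polynomial time each. With probability at least 1 − 2^{−n}, all of them are within a factor 2 of Z(S).*

*(b) Given such estimates, put κ(ξ) = w(ξ)/Ẑ(S). There is a polynomial integer Q for which the numbers κ(ζ)/Q, over connected tame explanations ζ, sum to at most 1. Give the remaining probability to "no output." This distribution can be sampled to within distance η in time polynomial in n/η.*

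*Proof.* Both parts use one procedure. It needs only preliminary values Ẑ(S) that are within a polynomial factor of Z(S), and we define κ from these.

*Pieces.* A *piece* is a pair α = (ξ, ∂), where ξ explains a nonempty set S of size at most L and ∂ ⊆ obj(ξ). We require S to have a hierarchy in which every part P, including S, has a boundary

$$\partial_P=\operatorname{obj}(\xi_P)\cap\big(\operatorname{obj}(\xi_{S\setminus P})\cup\partial\big)$$

of size at most b. Put κ(α) = κ(ξ).

If |S| > 1, take the lexicographically first top-level split (P, P′) among these hierarchies. The *children* of α are (ξ_P, ∂_P) and (ξ_{P′}, ∂_{P′}). They are pieces, since a subset of P has the same boundary in the child as in α. Dynamic programming over subsets recognizes pieces and finds their children in polynomial time. Two pieces are the children of at most 2^{2b} parents, because ∂ ⊆ ∂_P ∪ ∂_{P′}.

The procedure has two modes.

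- In the *local mode* for a set S₀, the *roots* are the pieces (ξ, ∅) with ξ a tame explanation of S₀. All pieces on subsets of S₀ are *admissible*.
- In the *global mode*, the roots are the pieces (ζ, ∅) with ζ connected and tame. A piece is admissible if it is a root, or if each of its clusters mentions an object of ∂.

In both modes, children of admissible pieces are admissible. We claim that some polynomial integer Q has three properties:

1. The admissible pieces have total κ-mass at most Q.
2. If α has children α₁ and α₂, then κ(α) ≤ Qκ(α₁)κ(α₂).
3. Let α₁, …, α_h be pieces on disjoint sets, with h ≥ 1. The roots that have all of them as descendants have total mass at most Q^h ∏ᵢ κ(αᵢ). A piece counts as its own descendant.

The tame explanations of subsets of S₀ have κ₀-mass at most 2^L. By Lemma 2, the tame explanations with at most L observations and at most m clusters have κ₀-mass at most 2^L(1 + W)^m. An admissible piece in the global mode has at most b clusters, and there are at most 2^{dL} choices of ∂. This proves property 1. Property 2 follows from (1) and Lemma 2.

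For property 3, remove the h descendants from a root ξ, leaving a tame explanation ρ. Each descendant shares at most b objects with the rest of ξ. So (1) and Lemma 2 give

$$\kappa(\xi)\le n^{O(h)}\,\kappa_0(\rho)\prod_i\kappa(\alpha_i).$$

In the global mode, each cluster of ρ mentions a boundary object of some αᵢ, so ρ has at most bh clusters. In either mode, the possible ρ therefore have total κ₀-mass n^{O(h)}. Since ρ and the αᵢ determine ξ, property 3 follows.

*Pools.* Fix an integer M ≥ 2LQ. For each admissible piece α on one observation, make MQ independent trials, each of which creates a *copy* of α with probability κ(α)/Q. Then proceed by increasing size. For each pair of existing copies, and each admissible α whose children α₁, α₂ they represent, create a copy of α with probability

$$\frac{\kappa(\alpha)}{M\kappa(\alpha_1)\kappa(\alpha_2)}\le1.$$

The two children concern disjoint observations, so their copies depend on disjoint sets of coins. By induction, α has Mκ(α) copies in expectation. The expected total is at most MQ, and the work is polynomial in n, M and the actual total. Stopping when the total exceeds MQ/η therefore costs probability at most η.

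Let X be the number of copies of roots, without this cutoff. A potential copy is specified by a piece and a trial number at each leaf. It exists if all coins in its tree succeed. Two potential copies are independent unless they have common subcopies, and their maximal common subcopies concern disjoint sets of observations.

Fix roots α, α′ and common descendants α₁, …, α_h on disjoint sets. Counting each shared coin once, the expected number of pairs of copies of α and α′ whose maximal common subcopies represent these descendants is at most

$$\frac{M\kappa(\alpha)\cdot M\kappa(\alpha')}{\prod_iM\kappa(\alpha_i)}.$$

A root has fewer than 2L descendants. Summing over α′ by property 3, then over descendants of α, and finally over α, we obtain

$$\operatorname{Var}X\le M^2Q\sum_{h\ge1}\binom{2L}{h}(Q/M)^h\le4MLQ^2.\tag{4}$$

*Part (a).* Compute Z exactly on the empty set and on singletons. For a larger S₀, first estimate Z on all proper subsets. By (2), Ẑ(S₀∖{i}) is a valid preliminary value for S₀. In the local mode, 𝔼X/M is Z(S₀) divided by this value, and is at least n^{−O(1)}. By (4), a polynomial M estimates Z(S₀) within a factor 2 with probability at least 3/4. The median of O(n) runs fails with probability at most 4^{−n}.

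Store each estimate when it is first computed. This is equivalent to computing all of them in advance, so a union bound over the subsets applies. A request involves at most 2^L subsets.

*Part (b).* Run the global mode and list the root copies. Choose an index uniformly from {1, …, MQ}, and return the corresponding copy if there is one. Each ζ is returned with probability at most κ(ζ)/Q. Since 𝔼X ≤ MQ, the total shortfall is

$$\frac{\mathbb E(X-MQ)_+}{MQ}\le\frac{\sqrt{\operatorname{Var}X}}{MQ}\le2\sqrt{L/M}.$$

Take M large enough, and reduce the cutoff error to η/2. ∎

### 5.2 A Markov chain on explanations

Our chain builds an alternative explanation for a few observations, and then exchanges it with the current one. A state is a pair (r, ξ), where r is a tame explanation of [j]. The second entry is either empty, or a tame explanation of a set S of size at most L with (r_S, ξ) linked. The mass of the state is

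$$m(r,\xi)=\mu_j(r)\,\kappa(\xi),\qquad\kappa(\emptyset)=1.$$

The *base states* (r, ∅) have total mass 1. All states together have mass at most 1 + 2W.

The chain stays put with probability 1/2. Otherwise it attempts one of three equally likely moves.

- **Grow.** Propose a connected tame ζ with probability κ(ζ)/Q. If it shares no observation or object with ξ, try to add it to ξ.
- **Shrink.** Propose each cluster of ξ with probability 1/L, and try to remove it.
- **Swap.** If the traces of r outside S mention no object of r_S or ξ, exchange r_S and ξ.

Proposals that leave the state space are rejected. Grow and Shrink reverse each other and are accepted by the Metropolis–Hastings rule. Swap is an involution that preserves m. So the chain is reversible with respect to m.

The *conductance* of a transition is the mass of its source times its probability. A Swap edge has conductance m(r, ξ)/6. A Grow edge has conductance

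$$\tfrac16\min\{m(r,\xi)\kappa(\zeta)/Q,\ m(r,\xi\cup\zeta)/L\}\ge n^{-O(1)}\,m(r,\xi\cup\zeta),\tag{5}$$

because Lemma 2 gives κ(ξ ∪ ζ) ≤ 2^{L+3}κ(ξ)κ(ζ).

In any state, the clusters of ξ can be ordered so that every nonempty initial segment is linked with the corresponding restriction of r. To see this, contract the clusters in the connected graph of the pair and traverse the result. Hence every state can reach a base state.

Let R be the transition matrix of the chain watched only at base states. We use three standard facts about such induced chains [Aldous and Fill, 2002]:

- R is reversible with respect to μ_j.
- Starting from μ_j, one step of R takes, in expectation, a number of underlying steps equal to the total mass.
- Extend a function f on base states by letting F be its expected value at the first base state reached. Then ⟨f, (I − R)f⟩ in L²(μ_j) equals 𝓔(F), the sum over undirected edges of conductance times squared difference of F.

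Let β_j be the probability that two independent samples from μ_j have a component of more than L observations.

**Lemma 5.** *There is a polynomial A such that, for every f with values in an interval of length D,*

$$\operatorname{Var}_{\mu_j}f\le A\,\langle f,(I-R)f\rangle+n^2\beta_jD^2.$$

*Proof.* Draw r and r′ independently from μ_j. For a component U, let r^U be r with its traces on U replaced by those of r′.

For i = 1, …, j in turn, exchange the component whose least member is i, if there is one. Each of these maps preserves μ_j × μ_j, and together they turn r into r′. By Cauchy–Schwarz,

$$2\operatorname{Var}f=\mathbb E(f(r)-f(r'))^2\le n\,\mathbb E\sum_U(f(r)-f(r^U))^2.$$

Components of more than L observations contribute at most n²β_jD² to the right side.

For a smaller component U, take the following path from (r, ∅) to (r^U, ∅). Add the clusters of r′_U in an order that keeps the pair linked. Swap. Then remove the clusters of r_U in the reverse of such an order. The path has at most 2L + 1 edges.

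Fix a state (r₀, ξ), where ξ explains a nonempty set S. It lies on the first half of a path only if r = r₀ and ξ is a union of clusters of r′. In that case S determines U. By Lemma 2, this event has probability at most

$$\mu_j(r_0)\,\frac{w(\xi)Z([j]\setminus S)}{Z([j])}\le2^{L+1}m(r_0,\xi).$$

The same bound holds for second halves, since exchanging a component preserves μ_j × μ_j.

By (5) and the formula for Swap edges, the expected number of traversals of any edge is at most a polynomial times its conductance. Applying Cauchy–Schwarz along each path bounds the contribution of the small components by n^{O(1)}𝓔(F). ∎

### 5.3 Adding the evidence

Lemma 5 does not give rapid mixing from an arbitrary state. We therefore add observations one at a time, so that the chain always starts near equilibrium.

Given a tame explanation r of [j], let φ(r) be the conditional probability that the next observation has value y_{j+1} and the j + 1 traces are tame. We compute φ by enumerating the possible next traces. One *stage* of the algorithm, with an integer parameter ℓ, is as follows.

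1. Starting from r, run R to obtain ℓ² consecutive states.
2. Select one of them with probability proportional to φ. Fail if all the values are zero.
3. Extend it by a trace drawn from the model, conditioned on the event that defines φ.

Suppose the stage starts from μ_j and Z([j+1]) > 0. Put G = φ/𝔼φ, and let Ḡ be its average over the run. Since 𝔼φ = Z([j+1])/Z([j]), inequality (2) gives 0 ≤ G ≤ Γ.

For an event E, let G_E(r) be G(r) times the probability that step 3 extends r into E, and let Ḡ_E be its average. Then 𝔼Ḡ_E = μ_{j+1}(E). The output lies in E with probability 𝔼[Ḡ_E/Ḡ], reading 0/0 as 0. Since 0 ≤ Ḡ_E ≤ Ḡ, the output is within distance 𝔼|Ḡ − 1| of μ_{j+1}.

Let h = G − 1. The spectrum of R lies in [0, 1], where x^{2ℓ}(1 − x) ≤ 1/ℓ. Apply Lemma 5 to R^ℓh, which has mean zero. For every a ≥ 2ℓ, we get

$$\langle h,R^ah\rangle\le\|R^\ell h\|^2\le\Gamma^2(A/\ell+n^2\beta_j).$$

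At most a fraction 4/ℓ of the pairs of times in the run are less than 2ℓ apart. The error of the stage is therefore at most

$$\Gamma\sqrt{(A+4)/\ell+n^2\beta_j}.\tag{6}$$

We can now choose the parameters. Let δ be a small inverse polynomial, and put θ = (δ/(n²Γ))². Choose the constant b and L = O(log n) so that the probabilities in Lemma 1 and Prop. 1 are at most δθ/n. Put W = n²2^L/δ.

The distance between μ_j and the true posterior is the posterior probability that the traces are not tame. So Prop. 1 gives 𝔼β_j = O(δθ/n), where we set β_j = 1 if μ_j is undefined. By Markov's inequality and Lemma 3, the following hold for all j ≤ n, except on evidence of probability O(δ):

- μ_j is within distance θ of the true posterior, so Z([j]) ≥ P(y₁, …, y_j)/2;
- β_j ≤ θ;
- W_j ≤ W.

These choices fix Q and A. For a polynomial ℓ, the bound (6) is O(δ/n). Stop each stage after ℓ²(1 + 2W)n/δ underlying steps, which adds at most δ/n to its error. Finally, take η in Lemma 4 so small that the errors of all proposals sum to at most δ. Estimates and proposals are also subject to fixed polynomial time limits, so the algorithm halts in polynomial time on all evidence.

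Start from the empty explanation and run n stages. A randomized map cannot increase total variation distance, so the errors of the stages add. For fixed g, we thus sample the posterior on traces, given any prefix of the evidence, with expected error O(δ).

### 5.4 Unknown population sizes

It remains to sample g, which has polynomially many values. The evidence may be atypical for most of them, and then the sampler above has no guarantee. We handle this with likelihood estimates that remain normalized even when the sampler fails.

For each g and each j < n, run the sampler t times on y₁, …, y_j. Simulate one further observation from each output, using a default value after a failure. Let q_g(· | y₁, …, y_j) be the empirical distribution of the results, and define

$$q_g(y)=\prod_{j<n}q_g(y_{j+1}\mid y_1,\dots,y_j).$$

For any fixed outcome of the algorithm's coins, q_g is a probability distribution on 𝒴ⁿ.

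When the evidence is drawn from P(· | g), each empirical distribution is at expected distance O(δ + √(|𝒴|/t)) from the true predictive distribution. Coupling the observations one at a time shows that q_g is at expected distance O(nδ + n√(|𝒴|/t)) from P(· | g). The same bound holds between the joint distributions P(g)q_g(y) and P(g, y), and hence between their posteriors on g.

Choose g with probability proportional to P(g)q_g(y), failing if all these numbers are zero. Run the sampler for that g with fresh coins. Its output is self-supporting, so the remaining variables can be sampled forward from their CPDs. There are polynomially many of them. With δ and 1/t sufficiently small inverse polynomials, the total expected error is at most n^{−c}. This proves Thm. 1. ∎

### 5.5 Limits

The restriction to typical evidence is needed, and so is some lower bound on the population sizes.

**Proposition 2.** *Unless RP = NP, no polynomial-time algorithm samples the posterior of Ex. 1 to within distance 1/4 for all rational tables and all evidence of positive probability, even when N = 48n.*

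*Proof.* Take an instance of Exact Cover by 3-Sets with m sets whose union is [n]. Make each set a color with prior probability ε = (Nm)^{−n}/10. A ball of that color displays a uniformly random member of the set. Give the remaining prior mass to a color that always displays 0. Let yᵢ = i.

An explanation that uses k balls has weight (3N)^{−n}ε^k, and there are at most (Nm)ⁿ explanations. Always k ≥ n/3, and equality yields an exact cover. If a cover exists, explanations with k = n/3 have posterior probability at least 10/11. ∎

Goldreich's [2000] candidate one-way function maps n bits to n bits by applying a fixed predicate to d input positions for each output. In its random version, the positions are chosen at random and made public. We take them to be independent and uniform. For suitable constant d and suitable predicates, inversion on a uniform input is conjectured to be hard; see Applebaum [2016].

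**Proposition 3.** *If Thm. 1 held with n in place of 48d²n, then for every constant d and every predicate this function could be inverted in polynomial time with probability 1 − o(1).*

*Proof.* Give each input position an independent random serial number. The public positions and output bits then become evidence distributed exactly as in Ex. 3 with N = n. Sample a world from the posterior. Averaged over the evidence, its distribution is within o(1) of the prior. So with probability 1 − o(1), the serial numbers are distinct both in our assignment and in the sampled world. Give each position that is used the bit of the sampled object with the same serial number. This yields a preimage. ∎

Under that conjecture, the linear requirement on the populations is the right one up to a factor depending on the skeleton.

## 6 Related Work

Uncertain references and population sizes appear in the relational models of Koller and Pfeffer [1998] and the citation model of Pasula et al. [2003]. Milch et al. [2005] prove convergence of rejection sampling for BLOG. Later general-purpose samplers [Milch and Russell, 2006; Arora et al., 2010; Wu et al., 2018] also have asymptotic guarantees.

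The closest polynomial bounds we know of concern matchings. Oh et al. [2009] treat single-scan data association using the chain of Jerrum and Sinclair [1989]. Fan et al. [2026] prove that posterior marginals are locally computable for two model-generated point sets in one dimension. Zanella [2015] discusses the worst-case obstacles for three or more sets. Recovery in planted multiway matching is studied by Adomaityte et al. [2022], Villani and Yang [2026], and Wang and Hu [2026]. In these problems the hidden structure groups observations by source. Thm. 1 also allows the sources to refer to one another and to have joint attributes, and it samples the whole posterior for arbitrary tables. In return, it requires sparse observation.

Several of our tools are borrowed. Comparing two independent samples through their disagreement components goes back to van den Berg [1993]. The path argument follows Jerrum and Sinclair [1989]. Walking through partial solutions with approximate weights follows Sinclair and Jerrum [1989]. Reusing pools of samples to build tree-shaped objects is inspired by Arenas et al. [2021] and Meel and de Colnet [2024]. Huang et al. [2024] combine weak Poincaré inequalities with annealing, and our stages are a form of the waste-free sequential Monte Carlo of Dau and Chopin [2022]. We do not know of a published form of the comparison in Prop. 1 or the mass bound in Lemma 3.

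## 7 Conclusion

For reference models with polynomial tables, hidden identities and relations can be inferred in polynomial time on typical evidence, provided the populations exceed the number of observations by a constant factor. This condition can be checked from the skeleton and the population prior alone.

The result is a complexity bound: the exponent is large, and we have not optimized the factor 48d². It does not cover attributes with exponentially many values, references that favor objects with particular attributes, or general number statements such as those in the radar model of Milch et al. Extending it to these features, and to simpler Markov chains, is left open.
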